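# Competing risks regression for cluster randomized trials without a frailty model: minimax rates and a characterization of the additive subdistribution hazards model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-arm trials with $n$ clusters per arm, a fixed number $m$ of conditionally i.i.d. participants per cluster, and independent censoring. Each cluster has its own subdistribution hazard, a random function of time with unspecified law. Treatment transforms this hazard pointwise through an increasing map. For bounded hazards and regular families of maps containing the identity, we prove that the effect can be estimated at the root-$n$ rate if and only if the model is additive. If the family contains a non-affine map, no estimator is uniformly consistent. For the Fine–Gray model, under moment bounds, the minimax rate for the cluster-specific hazard ratio is exactly $n^{-(2m-1)/(4m-1)}$ on every nondegenerate compact interval that avoids an explicit finite set. This set is empty for $m\le2$. Finally, with bounded hazards and uncensored data, a hypothesized map admits a nontrivial test of exact size if and only if it is affine with slope $p/q$ for integers $1\le p,q\le m$.

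## 1 Introduction

The subdistribution hazard of Fine and Gray (1999) expresses the effect of a treatment on the cumulative incidence of one cause of failure. When whole clinics are randomized, this effect can be defined within a clinic or after averaging over clinics. Frailty models target the first quantity (Katsahian et al., 2006), and marginal models target the second (Zhou et al., 2012).

Chen, Esserman and Li (2021) introduced a marginal additive subdistribution hazards model. They favor the marginal approach because conditional inference relies on a correctly specified frailty distribution. Their simulations, however, use a conditional additive model whose coefficient is unchanged by averaging, an instance of the collapsibility observed by Aalen (1989). Their estimator therefore recovers a cluster-specific effect without a frailty model. This raises two questions. Can a suitable estimator do the same for other hazard models? If not, how much precision is lost?

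Non-collapsibility alone does not settle these questions, because the joint outcomes within a cluster are informative about its frailty. The closest earlier results concern a frailty that is constant in time. For single durations, Elbers and Ridder (1982) proved identification, and Hahn (1994) found the information to be singular in the Weibull case. Ishwaran (1996) and Horowitz (1999) obtained rates slower than root-$n$ under moment conditions. Honoré (1993) showed that replication weakens the conditions needed for identification. Time-varying frailties have been studied within specified classes of processes (Gjessing, Aalen and Hjort, 2003). Stratification removes arbitrary cluster baselines (Zhou et al., 2011), but it requires treatment to vary within clusters.

In this article, we answer both questions for a cluster-level treatment, an unspecified frailty process, and every fixed cluster size. Among regular models acting pointwise on the hazard, root-$n$ estimation characterizes additivity. For proportional hazards, we find the minimax rate outside a finite set of hazard ratios and attain it with right-censored data. The main tool is a perturbation of the frailty law that changes the control arm in a prescribed way and leaves the entire joint distribution in the treated arm unchanged.

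The same tool determines which effects can be tested exactly. Randomization inference for survival effects has been developed by Blaha, Esserman and Li (2022) and D'Agostino McGowan et al. (2026), and Dutz and Zhang (2025) characterize the hypotheses that admit group-based randomization tests. Our characterization is specific to hazard models, but it covers all tests of exact size.

Section 2 defines the model and Section 3 gives the minimax results. Section 4 treats exact tests, Section 5 works out small cluster sizes, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2 Conditional subdistribution hazards models

Each arm contains $n$ independent and identically distributed clusters of size $m$, and the arms are independent. Participant $j$ of cluster $i$ has failure time $T_{ij}$, cause $\epsilon_{ij}$ and censoring time $C_{ij}$. Up to a fixed time $\tau$, we observe $Z_{ij}=T_{ij}\wedge C_{ij}$ and $\zeta_{ij}=\mathbb I(T_{ij}\le C_{ij})\epsilon_{ij}$. Cause 1 is of interest. Put $T^*_{ij}=T_{ij}$ if $\epsilon_{ij}=1$ and $T_{ij}\le\tau$, and $T^*_{ij}=\infty$ otherwise.

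Each cluster has latent characteristics, which include a nonnegative function $\lambda_i$ on $[0,\tau]$. By randomization, $\lambda_i$ has the same unknown law $Q$ in both arms. Given the latent characteristics, the model is

$$
\mathbb P(T^*_{ij}>t\mid\text{cluster }i)=
\begin{cases}
\exp\{-\int_0^t\lambda_i(u)\,du\},&\text{control arm},\\[2pt]
\exp\{-\int_0^t g(\lambda_i(u))\,du\},&\text{treated arm}.
\end{cases}\tag{1}
$$

We call $g$ the *effect map*. The additive model has $g(x)=x+\beta$, and averaging (1) then gives the marginal model of Chen et al. with the same $\beta$. The Fine–Gray model has $g(x)=\theta x$. Box–Cox models in the spirit of Aranda-Ordaz (1983) have $g(x)=(x^\nu+\beta)^{1/\nu}$. Without competing events, (1) is an ordinary hazard model, so the results also apply to Cox regression.

We use the following conditions.

- **(R1).** Given the latent characteristics, the pairs $(T_{ij},\epsilon_{ij})$, $j\le m$, are i.i.d. and $T_{ij}$ is continuous. The competing causes are otherwise unrestricted and may be affected by treatment.
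- **(R2).** In each arm, $(C_{i1},\dots,C_{im})$ is independent of the failure data and $\mathbb P(\min_jZ_{ij}\ge\tau)\ge1/B$. Its joint law is unknown and may differ between arms.
- **(R3).** The paths of $\lambda_i$ take values in a compact interval $J\subset(0,\infty)$ of positive length.
- **(R4).** For all $t\le\tau$, $\mathbb E\lambda_i(t)\ge1/B$ and $\mathbb E\lambda_i(t)^{2m}\le B$.

The parameter set $\Theta$ is always a compact interval of positive length. The constant $B$ is fixed and sufficiently large in terms of $m$, $\tau$, $J$ and the family of effect maps. Constants $c,C$ do not depend on $n$.

## 3 Estimation of the cluster-specific effect

Let $\mathcal R_n$ denote the minimax mean absolute error for the effect parameter. The supremum is over $\Theta$ and over all laws satisfying (1) and the stated conditions.

### 3.1 General effect maps

Call a family $\{g_\beta:\beta\in\Theta\}$ *regular* if each $g_\beta:J\to(0,\infty)$ is continuous and strictly increasing, one member is the identity, and $\|g_\beta-g_{\beta'}\|_\infty/|\beta-\beta'|$ is bounded away from zero and infinity.

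**Theorem 1.** *Consider a regular family under (R1), (R2) and (R3).*

*(a) If every $g_\beta$ has the form $x+\gamma(\beta)$, then $\mathcal R_n\asymp n^{-1/2}$.*

*(b) If every $g_\beta$ is affine but not all slopes equal one, then for each $\iota>0$ and all large $n$,*
$$\mathcal R_n\ge n^{-(2m-1)/(4m-1)-\iota}.$$
*If the paths of $\lambda_i$ are also required to have their first $s$ derivatives bounded by one, then $\mathcal R_n\ge n^{-d/(2d+1)-\iota}$ for large $n$, where $d=2m(s+1)-1$.*

*(c) If some $g_\beta$ is not affine, then $\inf_n\mathcal R_n>0$.*

*In particular, $\mathcal R_n=O(n^{-1/2})$ if and only if the family is additive.*

The proof is in Appendices A2–A4. The second statement in (b) shows that no finite degree of smoothness of the frailty restores the root-$n$ rate for proportional hazards.

### 3.2 Proportional subdistribution hazards

Now let $g(x)=\theta x$ with $\theta\in\Theta\subset(0,\infty)$. Define
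$$
\mathcal F_m=\{p/q:\ p,q\in\{1,\dots,m\}\},\qquad
\omega(z)=\prod_{k=1}^m(z-k)(z-k\theta),\qquad
\kappa(\theta)=\sum_{k=1}^m\frac1{\omega'(k)},
$$
and the weights
$$
w_{0k}(\theta)=\frac1{k\,\omega'(k)\,\kappa(\theta)},\qquad
w_{1k}(\theta)=-\frac1{k\theta\,\omega'(k\theta)\,\kappa(\theta)}.
$$
As $\theta\to1$, $(1-\theta)/\omega'(k)\to k^{-1}\prod_{j\ne k}(k-j)^{-2}>0$. Thus $\kappa$ has a simple pole at 1, and the weights are well-defined rational functions of $\theta$. Let $\mathcal E_m$ be the finite set of their positive poles. Each $1/\omega'(k)$ and $1/\omega'(k\theta)$ has only a simple pole at 1, so $1\notin\mathcal E_m$.

Index the control arm by $a=0$ and the treated arm by $a=1$. Let $\pi_{ak}(h)=\mathbb P(\min_{j\le k}T^*_{ij}\le h)$ in arm $a$. We estimate it by inverse probability of censoring weighting, after splitting the arm into halves.

The first half is used to estimate $G_r(t)=\mathbb P(C_{ij}\ge t_j,\ j\le r)$ by successive conditioning, as in Campbell and Földes (1982). For each $l\le r$, compute the Kaplan–Meier estimate of the probability that $C_{il}\ge t_l$ among clusters with $Z_{ij}\ge t_j$ for all $j<l$. Use the value 1 if there are no such clusters. Let $\hat G_r(t)$ be the product of these estimates, truncated below at $1/B$. Averaging over the second half, put
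$$
\hat\pi_{ak}(h)=\sum_{r=1}^k(-1)^{r-1}\binom kr\operatorname*{ave}_i
\frac{\prod_{j\le r}\mathbb I(Z_{ij}\le h,\ \zeta_{ij}=1)}{\hat G_r(Z_{i1},\dots,Z_{ir})}.
$$
With $h=n^{-1/(4m-1)}\wedge\tau$, let $\hat\theta$ minimize $|\hat M(\theta)|$ over $\Theta$, where
$$
\hat M(\theta)=\sum_{k=1}^m\{w_{1k}(\theta)\hat\pi_{1k}(h)-w_{0k}(\theta)\hat\pi_{0k}(h)\}.\tag{2}
$$
The use of short durations follows Horowitz (1999). Here the bias is cancelled by joint events within clusters.

**Theorem 2.** *Consider the proportional model under (R1), (R2) and (R4), and put $r_n=n^{-(2m-1)/(4m-1)}$.*

*(a) Let $\theta\in\Theta\setminus\mathcal F_m$. There is $c>0$ such that, for large $n$ and all $\theta'\in\Theta$ with $|\theta'-\theta|\le cr_n$, the two worst-case error probabilities of any test between $\theta$ and $\theta'$ sum to at least $1/2$. Hence $\mathcal R_n\ge cr_n/4$. If also $\theta\in\mathcal E_m$, the same holds with $r_n$ replaced by $n^{-(2m-2)/(4m-3)}$.*

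*(b) If $\Theta\cap\mathcal E_m=\emptyset$, then $\mathbb E|\hat\theta-\theta|\le Cr_n$ uniformly. Consequently,*
$$\mathcal R_n\asymp n^{-(2m-1)/(4m-1)}.$$

*(c) If $\theta\in\Theta\cap\mathcal F_m$, then for each $\alpha>0$ there is a test of $\theta$ against $\{\theta'\in\Theta:|\theta'-\theta|\ge C_\alpha n^{-1/2}\}$ with both worst-case errors at most $\alpha$.*

The proof is in Appendices A2 and A4. The two laws used in (a) are identical in the treated arm. In the control arm, their difference is concentrated on clusters with an event in a vanishing initial interval.

The exponent is not caused by heavy tails. Since (R3) implies (R4) for large $B$, Theorems 1(b) and 2(b) give the same exponent for bounded hazards when $\Theta$ contains 1 and avoids $\mathcal E_m$.

## 4 Exact tests

Fix a continuous, strictly increasing map $g:J\to(0,\infty)$ and a level $\alpha\in(0,1)$. Suppose there is no censoring before $\tau$. A possibly randomized test of $g$ is *exact* if its rejection probability equals $\alpha$ under every law satisfying (1), (R1) and (R3).

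As alternatives, we allow each cluster an arbitrary pair of bounded subdistribution hazards under control and treatment, retaining (R1). An exact test is *nontrivial* if its rejection probability differs from $\alpha$ under some alternative.

**Theorem 3.** *For every $n\ge1$, a nontrivial exact test of $g$ exists if and only if $g(x)=\theta x+\gamma$ with $\theta\in\mathcal F_m$. Consequently, every member of a regular family admits such a test if and only if the family is additive.*

The proof is in Appendix A5. The negative part carries over to any fixed independent censoring law, because censored data can be simulated from uncensored data. It does not exclude conservative tests, whose power is limited instead by Theorems 1 and 2.

In the additive model, exactness extends to censoring complete data, in which every $C_{ij}$ is recorded, provided censoring is independent and has the same law in both arms. To test $\beta$, draw independent exponential times $E_{ij}$ of rate $|\beta|$. In the arm with the lower hypothesized hazard, replace $T^*_{ij}$ by $T^*_{ij}\wedge E_{ij}$. The censored versions of these times are computable from the data. Under the hypothesis, the resulting $2n$ cluster vectors are i.i.d. Any permutation test, randomized at its boundary, is therefore exact, and inversion gives an exact confidence set.

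## 5 Illustration for small clusters

For $m=1$ the weights are $w_{01}=1$ and $w_{11}=1/\theta$. For $m=2$ they are
$$
w_{01}=\frac{2(2-\theta)}3,\quad w_{02}=\frac{2\theta-1}6,\quad
w_{11}=\frac{2(2\theta-1)}{3\theta^2},\quad w_{12}=\frac{2-\theta}{6\theta^2}.
$$
For $m=3$, summing the three terms gives
$$
\kappa(\theta)=\frac{5(17\theta^2-38\theta+17)}{6(1-\theta)\prod_{j\ne k}(j-k\theta)},
$$
where $j,k$ range over $\{1,2,3\}$. These formulas give the following table.

| $m$ | Exactly testable hazard ratios | $\mathcal E_m$ | Minimax rate off $\mathcal E_m$ |
|---|---|---|---|
| 1 | $1$ | empty | $n^{-1/3}$ |
| 2 | $1/2,\ 1,\ 2$ | empty | $n^{-3/7}$ |
| 3 | $1/3,\ 1/2,\ 2/3,\ 1,\ 3/2,\ 2,\ 3$ | $(19\pm6\sqrt2)/17$ | $n^{-5/11}$ |

At the two exceptional points for $m=3$, Theorem 2(a) gives the larger lower bound $n^{-4/9}$. The restriction on $\Theta$ in Theorem 2(b) therefore cannot be dropped in general.

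## 6 Discussion

Among regular pointwise hazard models, the additive model is the only one in which the cluster-specific effect of a cluster-level treatment can be estimated at the root-$n$ rate with an unspecified frailty process. Proportional hazards lose a polynomial factor, and non-affine models lose uniform consistency.

There are several limitations. First, $m$ is fixed. The exponent in Theorem 2 approaches $1/2$ as $m$ grows, and we have not tracked the dependence of the constants on $m$. Second, the lower bounds use time-varying frailties and do not apply to the smaller model with a time-constant frailty. Third, we have not determined the exact rate at points of $\mathcal E_m$ or for smooth frailty paths. Finally, models that transform the cumulative incidence itself, such as proportional odds, are not of the form (1).

## Appendix

For a hazard path $\lambda$, let $P_\lambda$ be the law of $m$ independent times in $(0,\tau]\cup\{\infty\}$ with hazard $\lambda$. Its density is
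$$
p_\lambda(y)=\prod_{j:y_j\le\tau}\lambda(y_j)\,\exp\Big\{-\sum_j\int_0^{y_j\wedge\tau}\lambda\Big\}.\tag{3}
$$
Coupling Poisson processes gives $\mathrm{TV}(P_\lambda,P_{\lambda'})\le m\int|\lambda-\lambda'|$. For a finite signed measure $S$ on paths, write
$$\mathsf P_0[S]=\int P_\lambda\,dS(\lambda),\qquad \mathsf P_g[S]=\int P_{g\circ\lambda}\,dS(\lambda).$$

All lower bounds use laws with no censoring and no competing events before $\tau$. We use Le Cam's inequality: if two parameters at distance $\delta$ have data laws at total variation distance $v$, then testing errors sum to at least $1-v$ and $\mathcal R_n\ge\delta(1-v)/2$.

### A1 A perturbation that only one arm can see

**Lemma 1.** *Let $\mathcal A,\mathcal B$ be disjoint, nonempty finite sets of reals, and let $L=|\mathcal A|+|\mathcal B|-1$. There is a polynomial $R(y_1,\dots,y_L)$, affine in each variable, that equals 1 on all nonincreasing sequences from $\mathcal A$ and 0 on all nonincreasing sequences from $\mathcal B$.*

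*Proof.* We use Neville's interpolation recursion, with a new variable at each step. Set $R_{\mathcal A,\emptyset}=1$ and $R_{\emptyset,\mathcal B}=0$. With $a=\max\mathcal A$ and $b=\max\mathcal B$, define
$$
R_{\mathcal A,\mathcal B}(y)=\frac{(y_1-b)R_{\mathcal A,\mathcal B\setminus\{b\}}(y_2,\dots,y_L)-(y_1-a)R_{\mathcal A\setminus\{a\},\mathcal B}(y_2,\dots,y_L)}{a-b}.
$$
Consider a nonincreasing sequence from $\mathcal A$. By induction, the first polynomial on the right equals 1. If $y_1=a$, the second term vanishes and the value is 1. Otherwise the whole sequence lies in $\mathcal A\setminus\{a\}$, so the second polynomial also equals 1, and the value is again 1.

For a nonincreasing sequence from $\mathcal B$, the second polynomial vanishes. Either $y_1=b$ or the first polynomial vanishes too, so the value is 0. ∎

For $\theta>0$ outside $\mathcal F_m$, apply the lemma with $\mathcal A=\{1,\dots,m\}$ and $\mathcal B=\theta\mathcal A$, so that $L=2m-1$. The polynomial $R(y,\dots,y)$ is the Lagrange interpolant of the indicator of $\mathcal A$. Its coefficient of $y^L$ is $\kappa(\theta)$, which is therefore also the coefficient of $y_1\cdots y_L$ in $R$.

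If $\theta\in\mathcal E_m\setminus\mathcal F_m$, the nodes are distinct, so $\kappa(\theta)=0$. Hence $R$ has total degree at most $D$, where we may always take $D=2m-1$, and may take $D=2m-2$ on $\mathcal E_m\setminus\mathcal F_m$.

Let $U$ be the uniform law on $[1,2]$. Let $V$ have mass $+1$ at 1 and mass $-1$ at 2, and put $\rho=\{(U+|V|)/3\}^{\otimes L}$. Divide $[0,h]$, with $h<\tau$, into consecutive intervals $I_1,\dots,I_L$ of length $\ell=h/L$. Let $\psi_l\ge0$ be supported on $I_l$ with integral $\ell$. For an amplitude $\eta>0$ with $\eta h\le1$, identify a pair $(\xi,v)$ with the hazard $v+\eta\sum_l\xi_l\psi_l$.

**Lemma 2.** *Let $g(x)=\theta x+\gamma$ with $\theta>0$ and $\theta\notin\mathcal F_m$. There is a signed measure $W$ on $[1,2]^L$ with $|W|\le C(\eta h)^{-D}\rho$ and the following property. If $\mu$ is a finite signed measure of total mass zero on paths $v$ that all coincide on $[0,h]$, then*
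$$
\mathsf P_0[W\otimes\mu]=\mathsf P_0[U^{\otimes L}\otimes\mu],\qquad \mathsf P_g[W\otimes\mu]=0.\tag{4}
$$

*Proof.* For every real $y$,
$$\frac1{\eta\ell}\int e^{-\eta\ell y\xi}\,V(d\xi)=y\int e^{-\eta\ell y\xi}\,U(d\xi).$$
Replace each monomial of $R$ by a product measure, with $V/(\eta\ell)$ in the coordinates that occur in the monomial and $U$ in the others. The resulting linear combination $W$ satisfies the stated bound, and
$$
\int e^{-\eta\ell\sum y_l\xi_l}\,dW=R(y)\int e^{-\eta\ell\sum y_l\xi_l}\,dU^{\otimes L}.\tag{5}
$$

It suffices to check (4) on the events $\{T^*_j>t_j\text{ for all }j\}$ with $t\in[0,\tau]^m$. Put $Y(s)=\#\{j:t_j>s\}$. The probabilities of this event in the two arms are
$$\exp\Big(-\int Y\lambda\Big)\quad\text{and}\quad\exp\Big(-\theta\int Y\lambda-\gamma\int Y\Big).$$
If $\max_jt_j\le h$, they do not depend on $v$, and integration against $\mu$ gives zero throughout.

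Otherwise $Y$ is nonincreasing on $[0,h]$ with values in $\{1,\dots,m\}$. Let $\bar Y_l=\ell^{-1}\int Y\psi_l$. Since $R$ is affine in each variable, $R(\bar Y)$ is an average of $R\{Y(s_1),\dots,Y(s_L)\}$ over $s_l\in I_l$. Lemma 1 gives $R(\bar Y)=1$, and likewise $R(\theta\bar Y)=0$. Applying (5) with $y=\bar Y$ and $y=\theta\bar Y$ proves (4). ∎

### A2 Proofs of Theorems 1(b) and 2(a)

**The common construction.** Let $g$ be as in Lemma 2, let $g'$ be the affine effect map at parameter distance $\delta$, and put $K=(g')^{-1}\circ g$. Below we choose paths $v_u$, indexed by a real $u$ and coinciding on $[0,h]$, a probability density $\sigma$, and an affine map $k$. Let $\sigma'$ be the density of $k(u)$ when $u\sim\sigma$, and write $\lambda_{\xi,u}=v_u+\eta\sum_l\xi_l\psi_l$.

Splitting (3) at time $h$ gives $p_{\lambda_{\xi,u}}(y)=e(y\mid\xi)f(y\mid u)$. A subscript on $e$ or $f$ denotes integration against that measure. Our choices will have three properties.

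1. The hazards $K\circ\lambda_{\xi,u}$ and $\lambda_{\xi,k(u)}$ agree after time $2h$. Before that time, their difference is $O(\delta)$ and their ratio is $1+O(\delta)$.
2. On $[0,h]$ all hazards are bounded away from zero and infinity, and their means are bounded on $[0,\tau]$.
3. Uniformly in $y$, $f_\sigma/f_{\sigma'}=1+O(\delta)$.

Define
$$
Q_0=\rho\otimes\sigma,\qquad Q_1=\rho\otimes\sigma',\qquad Q=Q_0+W\otimes(\sigma'-\sigma),
$$
and let $Q'$ be the law of $K\circ\lambda$ under $Q_0$. The measure $Q$ has total mass one. By Lemma 2, the treated arms agree exactly:
$$\mathsf P_g[Q]=\mathsf P_g[Q_0]=\mathsf P_{g'}[Q'].$$

For the control arm, let $H$ be the event that some participant fails by time $2h$. Lemma 2 gives
$$\mathsf P_0[Q]-\mathsf P_0[Q_1]=\mathsf P_0[(U^{\otimes L}-\rho)\otimes(\sigma'-\sigma)].$$
By properties 2 and 3,
$$
\frac{d\mathsf P_0[Q]}{d\mathsf P_0[Q_1]}-1=\Big(\frac{e_{U^{\otimes L}}}{e_\rho}-1\Big)\Big(1-\frac{f_\sigma}{f_{\sigma'}}\Big)=O\{\delta(\mathbb I_H+h)\}.
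$$
By property 1 and (3), $d\mathsf P_0[Q_1]/d\mathsf P_0[Q']-1$ satisfies the same bound. For small $\delta$, $\mathsf P_0[Q]$ is thus a probability measure. Since $H$ has probability $O(h)$,
$$\chi^2(\mathsf P_0[Q],\mathsf P_0[Q'])\le C\delta^2h.$$
Pinsker's inequality bounds the total variation distance between the two whole-trial laws by
$$C(n\delta^2h)^{1/2}.\tag{6}$$
It remains to make the choices and to ensure that $Q$ is nonnegative.

**Proof of Theorem 2(a).** Take $\eta=1$, $\psi_l=\mathbb I_{I_l}$, $v_u=u\,\mathbb I_{(h,\tau]}$ and $k(u)=K(u)=\theta u/\theta'$. Let
$$\sigma(u)=\frac{2m+1}{2u}\exp\{-(2m+1)|\log u|\},\qquad u>0.$$
Then $\sigma'/\sigma=1+O(\delta)$ uniformly, and properties 1–3 hold. Moreover,
$$|Q-Q_0|\le C\delta h^{-D}Q_0.$$

Choose $h=n^{-1/(2D+1)}$ and $\delta\le ch^D$. For small $c$, we have $Q_0/2\le Q\le3Q_0/2$, and (6) is at most $1/2$. The density $\sigma$ has a finite moment of order $2m$, so $Q$ and $Q'$ satisfy (R2) and (R4) for large $B$. Le Cam's inequality gives the result for both values of $D$. ∎

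**Proof of Theorem 1(b).** The first claim is the case $s=0$ of the second. The slope of $g_\beta$ is continuous and nonconstant in $\beta$, so we can choose $g=g_\beta$ with slope outside the finite set $\mathcal F_m$. Let $x_0$ be the midpoint of $J$. Regularity gives
$$K(x)=x_0+\delta_0+(1+\delta_1)(x-x_0),\qquad |\delta_0|+|\delta_1|\le C\delta.$$

Let the $\psi_l$ be rescaled translates of a fixed smooth bump. Let $\chi$ be a fixed smooth function with values in $[0,1]$, equal to 0 on $[0,1]$ and to 1 on $[2,\infty)$. Take
$$
\eta=c_0h^s,\quad v_u(t)=x_0+\eta u\chi(t/h),\quad k(u)=(1+\delta_1)u+\delta_0/\eta,\quad \sigma(u)\propto(1-u^2)_+^N.
$$
Choose $h=n^{-1/(2d+1)}$, $\delta=h^dn^{-\iota}$ and an integer $N>1+1/\iota$. Then $\Delta=\delta/\eta\to0$. For small $c_0$ and large $n$, all paths involved lie in $J$ and satisfy the derivative bounds. Also,
$$K\circ\lambda_{\xi,u}-\lambda_{\xi,k(u)}=\delta_0\{1-\chi(\cdot/h)\}+\delta_1\eta\sum_l\xi_l\psi_l,$$
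and $v_{k(u)}-v_u=O(\delta)$ uniformly. Properties 1–3 follow from (3).

Here $Q$ may have a small negative part. Let $\Gamma=C(\eta h)^{-(2m-1)}\ge1$ be the bound in Lemma 2, and put $\varrho=\Gamma\Delta\asymp\delta h^{-d}=n^{-\iota}$. The difference $\sigma'-\sigma$ vanishes for $|u|>1+C\Delta$ and satisfies
$$|\sigma'(u)-\sigma(u)|\le C\Delta\{(1-|u|)_++\Delta\}^{N-1}.$$
Thus $\Gamma|\sigma'-\sigma|$ can exceed $\sigma$ only within distance $C\varrho$ of $\pm1$, where it is at most $C\varrho^N$. The negative part of $Q$ therefore has mass $O(\varrho^{N+1})=o(1/n)$.

Replacing $Q$ by its normalized positive part changes the whole-trial law by $o(1)$. The bound (6) is $O(n^{-\iota})$. Hence $\mathcal R_n\ge\delta/4$ for large $n$. Since $\iota$ is arbitrary, the factor $1/4$ can be absorbed. ∎

### A3 Non-affine maps

**Lemma 3.** *Let $(v_0,v_1)$ be a step function on $[0,\tau]$ with values in the convex hull of $\{(x,g(x)):x\in J\}$. There are laws $Q_N$ satisfying (R3) such that $\mathsf P_0[Q_N]\to P_{v_0}$ and $\mathsf P_g[Q_N]\to P_{v_1}$ in total variation.*

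*Proof.* Refine the steps into cells of length at most $1/N$. Independently on each cell, give $\lambda$ a random constant value in $J$ such that $(\lambda,g(\lambda))$ has mean $(v_0,v_1)$.

Fix $y$ whose finite coordinates are distinct. The exponent in (3) has variance $O(1/N)$, and its mean is the exponent for $v_0$. For large $N$, the finite coordinates of $y$ lie in different cells, so the bounded factor $\prod_j\lambda(y_j)$ has mean $\prod_jv_0(y_j)$. Hence $\mathbb Ep_\lambda(y)\to p_{v_0}(y)$. The same argument applies to $g\circ\lambda$, and Scheffé's lemma completes the proof. ∎

**Proof of Theorem 1(c).** The graph of a non-affine $g_\beta$ contains three non-collinear points. Fix a point in the interior of their triangle. For some nearby $\beta'\ne\beta$, this point also lies in the convex hull of the graph of $g_{\beta'}$. For each $n$, Lemma 3 then gives trial laws under $\beta$ and $\beta'$ that are arbitrarily close. Therefore $\mathcal R_n\ge|\beta-\beta'|/2$. ∎

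### A4 Upper bounds

**Lemma 4.** *In the setting of Theorem 1 or Theorem 2, $\mathbb E|\hat\pi_{ak}(h)-\pi_{ak}(h)|\le C(h/n)^{1/2}$ uniformly for $0<h\le\tau$ and $k\le m$.*

*Proof.* Consider a Kaplan–Meier estimator based on $N$ i.i.d. observations, at a time when the at-risk probability is at least $1/B$. While the risk set is nonempty, its error is a martingale integral whose integrand is bounded by the reciprocal of the number $Y$ at risk (Gill, 1980, Section 3.2). The cumulative hazard is at most $\log B$, and $\mathbb E\{\mathbb I(Y>0)/Y\}\le2B/N$. Its mean squared error is therefore at most $2B(\log B)/N+e^{-N/B}$.

Condition on $Z_{ij}\ge t_j$ for all $j<l$. This event is the intersection of an event in the failure times and an event in the censoring times. Hence $T_{il}$ and $C_{il}$ remain independent, and $C_{il}$ has its law given $C_{ij}\ge t_j$, $j<l$. By (R2), both the conditioning probability and the conditional at-risk probability are at least $1/B$. Averaging over the binomial subsample sizes and multiplying the $r$ factors gives
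$$\sup_{t\in[0,\tau]^r}\mathbb E|\hat G_r(t)-G_r(t)|\le Cn^{-1/2}.$$

With $G_r$ in place of $\hat G_r$, the $r$th average in $\hat\pi_{ak}$ is unbiased for $\mathbb P(T^*_{ij}\le h,\ j\le r)$. Its summands are bounded by $B$ and are nonzero with probability $O(h)$, so its variance is $O(h/n)$. Since the halves are independent, using $\hat G_r$ adds mean absolute error $O(hn^{-1/2})$. Exchangeability of the failure data and inclusion–exclusion finish the proof. ∎

**Proof of Theorem 1(a).** Model (1) gives
$$\gamma(\beta)=\tau^{-1}\log\frac{1-\pi_{01}(\tau)}{1-\pi_{11}(\tau)}.$$
Both probabilities in the ratio are at least $1/B$. Truncate their estimates to $[1/B,1]$ and apply Lemma 4 to estimate $\gamma$ with error $O(n^{-1/2})$. By regularity, choosing the nearest value of $\gamma(\beta)$ gives the same rate for $\beta$.

For the lower bound, take a constant nonrandom hazard. Parameters at distance $\delta$ then have Kullback–Leibler divergence $O(n\delta^2)$, and Le Cam's inequality applies. ∎

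**Proof of Theorem 2(b).** For $\theta\notin\mathcal F_m$, consider the divided difference of
$$z\mapsto\frac{1-e^{-zx}}z=\int_0^xe^{-zt}\,dt$$
at the $2m$ roots of $\omega$. By the mean value theorem for divided differences, its absolute value is at most $x^{2m}/(2m)!$. The sum of $1/\omega'(z)$ over these roots is zero. Also, $1/\kappa=\omega'(1)w_{01}$ is bounded on $\Theta$. It follows that, for all $x\ge0$,
$$
\Big|\sum_kw_{1k}(1-e^{-k\theta x})-\sum_kw_{0k}(1-e^{-kx})\Big|\le Cx^{2m},\qquad \sum_kk\,w_{1k}=\frac1\theta.\tag{7}
$$
By continuity, (7) holds throughout $\Theta$.

Let $\theta_0$ be the true value and put $\Lambda=\int_0^h\lambda_i$. Condition (R4) and Jensen's inequality give $\mathbb E\Lambda\ge h/B$ and $\mathbb E\Lambda^{2m}\le Bh^{2m}$. By (R1),
$$\pi_{0k}=\mathbb E(1-e^{-k\Lambda}),\qquad \pi_{1k}=\mathbb E(1-e^{-k\theta_0\Lambda}).$$
Since $|1-e^{-x}|\le x$, we have, uniformly on $\Theta$,
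$$
\mathbb E(e^{-k\theta\Lambda}-e^{-k\theta_0\Lambda})=k(\theta_0-\theta)\{\mathbb E\Lambda+O(h^2)\}.\tag{8}
$$
Let $M$ be the population version of (2). Equations (7) and (8) give
$$M(\theta)=(\theta_0-\theta)\{\mathbb E\Lambda/\theta+O(h^2)\}+O(h^{2m}).$$
For small $h$, it follows that $|M(\theta)|\ge ch|\theta-\theta_0|-Ch^{2m}$ and $|M(\theta_0)|\le Ch^{2m}$.

By the definition of $\hat\theta$, $|M(\hat\theta)|\le|M(\theta_0)|+2\sup_\Theta|\hat M-M|$. The weights are bounded on $\Theta$, so Lemma 4 yields
$$\mathbb E|\hat\theta-\theta_0|\le C\{h^{2m-1}+(nh)^{-1/2}\}\le Cr_n.\qquad∎$$

**Proof of Theorem 2(c).** Write $\theta=p/q$ and fix a small $h$. When the true value is $\theta'$, (8) gives
$$\pi_{1q}(h)-\pi_{0p}(h)=q(\theta'-\theta)\{\mathbb E\Lambda+O(h^2)\}.$$
This vanishes under the null and is otherwise at least $c|\theta'-\theta|$ in absolute value. Reject when the absolute value of its estimate exceeds a large multiple of $n^{-1/2}$. Lemma 4 and Markov's inequality bound both errors. ∎

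### A5 Proof of Theorem 3

**Sufficiency.** Let $\theta=p/q$. Take the minimum of $p$ times $T^*_{ij}$ in one control cluster and of $q$ such times in one treated cluster. Their conditional hazards are $p\lambda_i$ and $p\lambda_i+q\gamma$. In the arm with the smaller hazard, take a further minimum with an independent exponential time of rate $q|\gamma|$.

The resulting times $V_0,V_1$ have the same law on $[0,\tau]$. Reject with probability
$$\alpha+\min(\alpha,1-\alpha)\{\mathbb I(V_1\le\tau)-\mathbb I(V_0\le\tau)\}.$$
This test is exact, and its power exceeds $\alpha$ when the effect map is $g+1$.

**Necessity.** Suppose $g$ is not of the stated form. Call a pair $(F_0,F_1)$ of laws for one participant's outcome *null* if their subdistribution hazards are $\lambda$ and $g\circ\lambda$ for some $J$-valued $\lambda$.

*Step 1: one cluster.* Suppose bounded measurable functions $\phi_0,\phi_1$ satisfy
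$$\int\phi_0\,dF_0^{\otimes m}+\int\phi_1\,dF_1^{\otimes m}=\alpha\tag{9}$$
for all null pairs. We claim that (9) holds for all pairs with bounded subdistribution hazards.

The competing causes can be varied in either arm separately. For hazards with values in $J$ and $g(J)$, respectively, the two integrals therefore depend only on the cause-1 hazards. Denote them by $\Psi_0$ and $\Psi_1$. Evaluating them without competing events shows that they are continuous in $L^1$.

If $g$ is affine, its slope is outside $\mathcal F_m$. Take two $J$-valued paths and replace both by the midpoint of $J$ on $[0,h]$. Let $\mu$ be the difference of the point masses at the modified paths. Integrate (9) against $W\otimes\mu$, with $\psi_l=\mathbb I_{I_l}$ and a small fixed $\eta$. Lemma 2 gives $\int\Psi_0\,d(U^{\otimes L}\otimes\mu)=0$. Letting $h\to0$ shows that $\Psi_0$ takes the same value at the two original paths. Thus $\Psi_0$ is constant, and so is $\Psi_1$.

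If $g$ is not affine, the convex hull of its graph contains a nondegenerate rectangle $J_0\times J_1$. Lemma 3 and $L^1$ continuity give $\Psi_0(v_0)+\Psi_1(v_1)=\alpha$ for all $J_0$-valued $v_0$ and $J_1$-valued $v_1$.

In either case, there are nondegenerate intervals $J_a$ and constants with $c_0+c_1=\alpha$ such that $\int\phi_a\,dF^{\otimes m}=c_a$ whenever the subdistribution hazard of $F$ is $J_a$-valued.

Now let $F$ have any bounded subdistribution hazard, and let $F^\circ$ have a constant hazard in the interior of $J_a$. For small $t\ge0$, the subdistribution hazard of $(1-t)F^\circ+tF$ is $J_a$-valued. The integral of $\phi_a$ against the $m$-fold product of this mixture is a polynomial in $t$. It equals $c_a$ on an interval, and hence also at $t=1$. This proves the claim.

*Step 2: the whole trial.* Given an exact test, assign a pair $x_i=(F_{0i},F_{1i})$ to each of the $2n$ clusters. Let $\Phi(x_1,\dots,x_{2n})$ be the rejection probability averaged over all permutations of these pairs.

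We first use the completeness argument familiar from Lehmann and Stein (1949). For null pairs $x_1,\dots,x_{2n}$, exactness and homogeneity give
$$\int(\Phi-\alpha)\,d\Pi^{\otimes2n}=0$$
whenever $\Pi$ puts arbitrary masses $t_i\ge0$ on the $x_i$. The coefficient of $t_1\cdots t_{2n}$ shows that $\Phi(x_1,\dots,x_{2n})=\alpha$.

With all other arguments fixed, $\Phi$ depends on $x_i$ in the form of the left side of (9), because that cluster is observed in exactly one arm. By Step 1, we may replace $x_1$ by an arbitrary pair with bounded hazards without changing the value $\alpha$. We may then do the same for $x_2$, and so on. Thus $\Phi=\alpha$ for all such pairs. Integrating over their law shows that the power is $\alpha$ at every alternative.

Finally, if every member of a regular family is affine with slope in $\mathcal F_m$, continuity makes the slope constant. The family contains the identity, so this slope is one. ∎
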